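# Multi-Goal Exploration at the Exact Minimax Rate, With or Without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-goal exploration, an agent must find the goals that lie within $L$ expected steps of a state $s_0$, together with an $\epsilon$-optimal policy for each. We determine the sample complexity of this problem up to an absolute constant. Suppose that there are $S$ states, $A$ actions and $G$ candidate goals, and that $s_0$ can be regained from any state in $R$ expected steps. For $\epsilon$ below an explicit threshold, the minimax number of steps at confidence $1-\delta$ is
$$\Theta\big(L(L+R)^2SA\,\epsilon^{-2}\log(G/\delta)\big).$$
A reset action is the case $R=1$. There, our bound replaces the six logarithmic factors of Tarbouriech et al. (2022) by a single one, which we prove necessary, and it shrinks their second-order term by a factor $L$. For general $R$, the agent need not know how to return to $s_0$.

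## 1 INTRODUCTION

An agent that receives no reward can still prepare for later tasks by learning to reach the states around it. Tarbouriech et al. (2022) formalized this as *multi-goal exploration* (MGE). The agent has to discover which goals are close and learn to reach all of them from one stream of experience.

**Known guarantees.** Their main theorem (Theorem 8, detailed in their Appendix C) assumes a known action that resets the agent to $s_0$. It shows that AdaGoal-UCBVI solves MGE in
$$O\left(\Big(\frac{L^3SA}{\epsilon^2}+\frac{L^3S^2A}{\epsilon}\Big)\log^3\frac{LSA}{\epsilon\delta}\,\log^3\frac L\epsilon\right)\tag{1}$$
steps. Their lower bound, $\Omega(L^3SA\epsilon^{-2}\log(1/\delta))$, uses a single goal. The cost of having many goals is thus hidden in the logarithmic gap between the two bounds. Without the reset, they prove an $\Omega(D)$ lower bound in terms of the diameter $D$, which does not identify the rate.

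**Objective.** We address the following question.

> *Up to constants, how does the cost of multi-goal exploration depend on the number of goals and on the difficulty of returning to the start?*

**Contributions.**

- We replace the reset action by a bound $R$ on the optimal return time to $s_0$. We prove a lower bound of order $L(L+R)^2SA\epsilon^{-2}\log(G/\delta)$ (Theorem 5).
- We design an algorithm, CoverGoal, whose leading term matches this bound up to an absolute constant (Theorem 6).
- With a reset action, CoverGoal improves both terms of (1) and returns stationary deterministic policies. At constant confidence, learning all $S$ goals is exactly $\Theta(\log S)$ times as costly as learning one (Corollary 7).

### 1.1 Additional Related Work

**Goal-oriented exploration.** For the incremental problem of Lim and Auer (2012), Cai et al. (2022) and Chen et al. (2023a) obtain the rate $L^3SA\epsilon^{-2}$ under further conditions, with $S$ counting incrementally reachable states. Both need a reset and lose polylogarithmic factors. Without a reset, Tarbouriech et al. (2021) solve a more demanding all-costs problem in communicating MDPs, in $\widetilde O(D^4S^2A\epsilon^{-2})$ steps in the worst case.

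**Many rewards.** In finite-horizon MDPs, exploration for a finite family of rewards was studied by Zhang et al. (2020), Li et al. (2024), Ridel and Cohen (2026), and Chen and Zhang (2026). The last work has no second-order term, and shows that the logarithm of the number of rewards is necessary. Its upper bound carries four further logarithms and, since its dynamics are time-inhomogeneous, it scales in steps with the fourth power of the horizon. Its lower bound uses freely chosen rewards, whereas our tasks must be single goal states.

**Rates without spurious logarithms.** Such rates are known for bandits (Even-Dar et al., 2006), for generative models (Zurek and Chen, 2026), and for one reward in time-inhomogeneous episodic MDPs (Zamir et al., 2026). We know of none for online exploration with several goals.

**Borrowed ideas.** We build on the following.

- Known-state sets go back to Kearns and Singh (2002), and rewards of order $1/n$ to Ménard et al. (2021). Li et al. (2024) and Ridel and Cohen (2026) link such rewards to a logarithmic potential.
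- Chen and Zhang (2026) also replay exploration policies to obtain fresh samples.
- Zamir et al. (2026) average failures of optimism under the optimal occupancy measure. Lee and Oh (2025) absorb variance terms with a quadratic correction of the value function.
- Our planning-and-evaluation rounds follow Lim and Auer (2012) and Cai et al. (2022). Our escalating tests resemble those of Assadi and Wang (2020).
- Our hard instance combines the waiting state and tree of Tarbouriech et al. (2022) and Domingues et al. (2021) with sign perturbations like those of Jin et al. (2020).

## 2 MULTI-GOAL EXPLORATION

The MDP has $S$ states, $A$ actions, an initial state $s_0$ and an unknown kernel $p$. The agent follows a single trajectory. Let $V^\pi(s\to g)$ be the expected time that policy $\pi$ takes to reach $g$ from $s$, and let $V^\star(s\to g)$ be its minimum. Policies may depend on the history; it is standard that a stationary deterministic policy attains the minimum.

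We are given a set $\mathcal G\subseteq\mathcal S$ of $G$ goals, and we write $\mathcal G_L=\{g\in\mathcal G:V^\star(s_0\to g)\le L\}$. Throughout, $L\ge1$, $\epsilon\in(0,L]$ and $\delta\in(0,1/8]$.

**Definition 1** (MGE; Tarbouriech et al., 2022). An algorithm *solves MGE* if, with probability at least $1-\delta$, it stops and returns a set $\mathcal X$ and policies $(\hat\pi_g)_{g\in\mathcal X}$ such that
$$\mathcal G_L\subseteq\mathcal X\subseteq\mathcal G_{L+\epsilon},\qquad V^{\hat\pi_g}(s_0\to g)\le V^\star(s_0\to g)+\epsilon\quad\text{for all }g\in\mathcal X.$$
Its sample complexity $\tau$ is the number of steps it takes.

**Assumption 2.** The agent knows a number $R\ge1$ such that $V^\star(s\to s_0)\le R$ for all $s$. We write $B=L+R$.

A reset action gives $R=1$. In general the way back is unknown, and the MDP need not be communicating.

**Definition 3.** For $F\ge B$, an *$F$-recovery routine* is a known deterministic policy whose expected remaining time to reach $s_0$ is at most $F$, from any state and at any point of its execution.

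**Lemma 4.** *A reset action is a $B$-recovery routine. Under Assumption 2 alone, there is a recovery routine with $F=B+O(RS^2A\log^2(2RSA))$.*

The general routine is slow, but $F$ will only enter our second-order term.

**MGE lower bound.** Both $R$ and $G$ must enter the leading term.

**Theorem 5.** *Let $S\ge48$, $A\ge3$, $1\le G\le S$, $R\ge1$, $L\ge16\log_A(SA)$ and $\epsilon\le L/64$. For every algorithm that solves MGE under Assumption 2, there is an instance with these parameters on which*
$$\mathbb E[\tau]\ge c\,\frac{L(L+R)^2SA}{\epsilon^2}\log\frac G\delta,$$
*where $c>0$ is absolute. This remains true if the agent is told an optimal return policy. For $R=1$, that policy is a reset action.*

Both results are proved in Appendix A.

## 3 OUR COVERGOAL APPROACH

CoverGoal first covers the reachable part of the MDP, and then settles the goals one at a time. We write $x=(s,a)$ for state-action pairs and $q_xf=\sum_{s'}q(s'|x)f(s')$. The empirical kernel of an unsampled pair is arbitrary.

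Let $c_1,c_2,c_3$ be large absolute constants, chosen in this order, and set
$$N=SA,\quad \iota=\log\frac G\delta,\quad \ell=\log\frac{eNBF}{\epsilon},\quad \eta=\frac\epsilon{10},\quad J=8B,\quad \Lambda=\frac{c_1BF}{\epsilon},$$
$$M=\Big\lceil\frac{c_2LB\iota}{\epsilon^2}\Big\rceil,\quad I=\Big\lceil\log_2\log\frac{eN}G\Big\rceil,\quad \bar T=\lceil c_3e^{6\ell}\iota^2\rceil,\quad \beta=300S\log\bar T+100\log\frac1\delta .$$
Let $m_j=2^{13+j}\beta$. Let $k$ be the least $j\ge0$ with $m_j\ge MB/\Lambda$, and let $b_j=2^{8+\min(j,k-j)}$.

**Algorithm 1: CoverGoal.** Start with two empty datasets $\mathcal D,\mathcal D'$ and with $\mathcal K_{-1}=\mathcal S$.

**□ Phase I (coverage).** For each level $j=0,\dots,k$, repeat the following.

1. Let $n$ and $q$ be the counts and empirical kernel of $\mathcal D$. Put $w=1/(\beta+n)$ and $u=m_jw$. Starting from $h=0$, iterate
$$\mathcal Th(s)=\mathbb 1[s\in\mathcal K_{j-1}]\ \mathrm{clip}_{[0,b_j]}\Big(\max_a\{u(s,a)+q_{s,a}h\}-\frac1\Lambda\Big)\tag{2}$$
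until $\|\mathcal Th-h\|_\infty\le1/\Lambda$.
2. If $h(s_0)\le1$, set $\mathcal K_j=\{s\in\mathcal K_{j-1}:h(s)<b_j/2\}$ and end the level.
3. Otherwise play an *episode*. From $s_0$, take maximizing actions in (2) until $h$ is zero at the current state or the accumulated $u$ reaches $b_j$. Add the transitions to $\mathcal D$ and run the recovery routine.
4. *Replay* the same rule once, with $u,q,h$ unchanged. Add the transitions to $\mathcal D'$ and run the recovery routine.

**□ Phase II (goals).** Put $\mathcal K=\mathcal K_k$. For each $g\in\mathcal G$, repeat the following *round* until $g$ is discarded or accepted.

5. Let $q$ be the empirical kernel of $\mathcal D'$, frozen for the round. Compute $\hat V_g$, where $\hat V_g(g)=0$, $\hat V_g=J$ outside $\mathcal K\cup\{g\}$, and
$$\hat V_g(s)=\min\Big\{J,\ 1+\min_aq_{s,a}\hat V_g\Big\}\qquad\text{for }s\in\mathcal K\setminus\{g\}.\tag{3}$$
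Compute $\hat V_{s_0}$ in the same way. If $\hat V_g(s_0)>L+2\eta$, *discard* $g$.
6. Otherwise test the plan. The *$g$-run* takes minimizing actions in (3) until it reaches $g$, or *aborts* at a state where $\hat V_g=J$. Its *cost* is its length, plus $J$ if it aborts. A *trial* is a $g$-run from $s_0$, followed by an $s_0$-run, followed by the recovery routine if the $s_0$-run aborts.
7. For stages $i=0,\dots,I$, play $8^iM$ trials, and let $\bar X_i$ be the mean cost of their $g$-runs. Add the transitions of the $g$-runs of stage $0$ to $\mathcal D'$. *Reject*, ending the round, as soon as
$$\bar X_0>\hat V_g(s_0)+3\eta\qquad\text{or}\qquad \bar X_i>\bar X_{i-1}+3\cdot2^{-i}\eta\quad(i\ge1).$$
8. If no stage rejects, *accept* $g$ into $\mathcal X$. The policy $\hat\pi_g$ plays the $g$-run; after each abort, it recovers and starts again.

**Interpretation.** In Phase I, $h(s)$ measures how much novelty can be collected from $s$, net of a small charge per step. A level ends when little novelty is accessible from $s_0$. States that still offer a lot of novelty must then be hard to reach, so they are dropped. Phase II uses no exploration bonus. A poorly estimated pair may mislead the planner, but the test then resamples the pairs on which the plan relied.

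With a reset action, $\hat\pi_g$ is stationary and deterministic: it resets where $\hat V_g=J$. The computation is polynomial, since (3) is a linear program and the increasing iteration (2) stops within $Sb_j\Lambda$ updates.

## 4 SAMPLE COMPLEXITY GUARANTEES

**Theorem 6.** *Suppose that Assumption 2 holds and that CoverGoal is given an $F$-recovery routine. With probability at least $1-\delta$, its output satisfies Definition 1 and*
$$\tau=O\left(\frac{L(L+R)^2SA}{\epsilon^2}\log\frac G\delta+\frac{(L+R)F\,SA}{\epsilon}\,\ell\Big(S\ell+\log\frac G\delta\Big)\right),\tag{4}$$
*where $O$ hides only an absolute constant.*

The first term dominates when $\epsilon\le LB/(FS\ell^2)$. Stopping the algorithm at the bound (4) makes that bound deterministic. It can therefore be compared directly with Theorem 5.

**Corollary 7** (With a reset). *With a reset action, CoverGoal returns stationary deterministic policies after*
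$$O\left(\frac{L^3SA}{\epsilon^2}\log\frac G\delta+\frac{L^2SA}{\epsilon}\,\ell\Big(S\ell+\log\frac G\delta\Big)\right)$$
*steps. If the conditions of Theorem 5 hold and $\epsilon\le L/(S\ell^2)$, the minimax sample complexity is $\Theta(L^3SA\epsilon^{-2}\log(G/\delta))$.*

**Corollary 8** (Without a reset). *Suppose that only Assumption 2 is available, and take $F$ from Lemma 4. If the conditions of Theorem 5 hold and $\epsilon\le L/(S^3A\ell^4)$, the minimax sample complexity is $\Theta(L(L+R)^2SA\epsilon^{-2}\log(G/\delta))$.*

**Comparison with existing bounds.** Each term in Corollary 7 is smaller than its counterpart in (1). If $L\ge\log^2(SA)$, our first term dominates, up to a constant, throughout the range $\epsilon\le1/S$ in which (1) is nearly optimal. Corollary 8 shows that losing the reset leaves the rate unchanged when $R=O(L)$, and multiplies it by $\Theta(R^2/L^2)$ otherwise.

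**Remark.** We do not claim that the second term of (4) is optimal. Without a reset, our policies depend on the history through the recovery routine. This matters, because identifying a near-optimal *stationary* shortest-path policy online can take exponentially many steps (Chen et al., 2023b).

## 5 ANALYSIS OVERVIEW

The logarithms in (1) come from truncating episodes at a fixed horizon, from harmonic sums of counts, and from union bounds. We never truncate, and we remove the other two sources in four steps (Appendix B).

▷ ***Key step ①: Coverage without a harmonic sum.*** Each level explores inside the set certified by the previous one. That certificate limits how fast the counts can grow, so the potential $\sum_x\log(\beta+n(x))$ rises by only $O(N)$ at each level after the first. In the end, every policy of mean length $O(B)$ rarely leaves $\mathcal K$, and accumulates $O(1/M)$ inverse counts inside it.

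▷ ***Key step ②: Stability of planning.*** The errors of (3) are controlled by the estimation errors of one fixed function per goal. Aborts are rare, so a trial lasts $O(B)$ steps on average even when $F$ is large.

▷ ***Key step ③: Avoiding a union bound over pairs.*** Overestimation of a distance is governed by a fixed weighted average of errors, so it needs a union bound over goals only. Underestimation can occur, but resampling limits it to $O(N)$ rounds over all goals together.

▷ ***Key step ④: Testing and the MGE objective.*** Most rejected rounds end at stage $0$, and at most $G$ rounds are accepted. Hence $O(NM)$ trials suffice, which amounts to $O(NMB)$ steps.

## References

- S. Assadi, C. Wang (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*.
- H. Cai, T. Ma, S. Du (2022). Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. *ICML*.
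- L. Chen, A. Tirinzoni, A. Lazaric, M. Pirotta (2023a). Layered state discovery for incremental autonomous exploration. *ICML*.
- L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric (2023b). Reaching goals is hard: settling the sample complexity of the stochastic shortest path. *ALT*.
- Z. Chen, Z. Zhang (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- E. Even-Dar, S. Mannor, Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- A. Jonsson et al. (2020). Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.
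- M. Kearns, S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- H. Lee, M. Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- G. Li, Y. Yan, Y. Chen, J. Fan (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*.
- S. H. Lim, P. Auer (2012). Autonomous exploration for navigating in MDPs. *COLT*.
- P. Ménard et al. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- O. Ridel, A. Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric (2021). A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*.
- J. Tarbouriech, O. D. Domingues, P. Ménard, M. Pirotta, M. Valko, A. Lazaric (2022). Adaptive multi-goal exploration. *AISTATS*.
- G. Zamir, V. Boone, M. Zurek, Y. Chen (2026). Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.
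- X. Zhang, Y. Ma, A. Singla (2020). Task-agnostic exploration in reinforcement learning. *NeurIPS*.
- M. Zurek, Y. Chen (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

# Appendix

## A PROOFS

The letter $C$ denotes absolute constants that may change from line to line. They do not depend on $c_1,c_2,c_3$.

A *run* consists of a start state, a policy and a stopping time $T$ with finite mean. It generates states $y_0,\dots,y_T$ and pairs $x_0,\dots,x_{T-1}$ in the true MDP. We abbreviate $\sum_{t<T}f(x_t)$ to $\sum f$, and we write $\mathrm{Var}_x f$ for the variance of $f$ under $p_x$.

### A.1 Technical tools

Call a distribution $q_x$ *$\alpha$-close* if, for every $\lambda>0$ and every $f$ with $\max f-\min f\le1/\lambda$,
$$|(q_x-p_x)f|\le\lambda\,\mathrm{Var}_xf+\alpha/\lambda .$$
Every distribution is $1$-close. The next lemma is standard (cf. Jonsson et al., 2020).

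**Lemma 9.** *Let $z>0$ and $\beta\ge S\log(\bar T+1)+z$. With probability at least $1-e^{-z}$, for all $n\ge0$, the empirical distribution of the first $n$ i.i.d. samples from $p_x$ is $\frac{2\beta}{\beta+\min(n,\bar T)}$-close.*

*Proof.* Since $e^t\le1+t+t^2$ for $t\le1$, we have $\log p_xe^{\pm\lambda(f-p_xf)}\le\lambda^2\mathrm{Var}_xf$. By the Donsker–Varadhan inequality, any $q_x$ is therefore $\mathrm{KL}(q_x\|p_x)$-close.

Consider the likelihood ratio of the uniform mixture of i.i.d. laws against $p_x$. It is a nonnegative supermartingale. The mixture gives equal mass to the at most $(n+1)^S$ types, and a type $q_x$ contains at most $e^{n\,\mathrm{Ent}(q_x)}$ sequences. So the ratio is at least $(n+1)^{-S}e^{n\mathrm{KL}(q_x\|p_x)}$.

Ville's inequality gives $\mathrm{KL}\le(S\log(n+1)+z)/n\le\beta/\min(n,\bar T)$ for all $n\ge1$. Finally, $\min(1,\beta/n)\le2\beta/(\beta+n)$. ∎

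**Lemma 10** (Transfer). *Consider a run, a function $v:\mathcal S\to[0,b]$, and functions $\xi,\xi'\ge0$ of the pair. Suppose that each $q_x$ is $\alpha(x)$-close.*

*(i) If $v(y_t)\ge q_{x_t}v+\xi(x_t)-\xi'(x_t)$ for all $t<T$, then*
$$\mathbb E\Big[\sum\xi+v(y_T)\Big]\le2v(y_0)+\mathbb E\sum(2\xi'+8b\alpha).$$

*(ii) If $v(y_t)\le q_{x_t}v+\xi(x_t)-\xi'(x_t)$ for all $t<T$, then*
$$v(y_0)+\mathbb E\sum\xi'\le2\,\mathbb E\Big[\sum\xi+v(y_T)\Big]+8b\,\mathbb E\sum\alpha.$$

*Proof.* Let $f(t)=2t-t^2/(2b)$. On $[0,b]$ it is concave, with $t\le f(t)\le2t$ and $1\le f'\le2$. In case (i), closeness with $\lambda=1/(4b)$ gives, for $x=x_t$,
$$p_xv-v(y_t)\le-\xi+\xi'+\frac{\mathrm{Var}_xv}{4b}+4b\alpha .$$
Since $p_xf(v)=f(p_xv)-\mathrm{Var}_xv/(2b)$, concavity yields
$$p_xf(v)\le f(v(y_t))-\xi+2\xi'+8b\alpha .$$
Summing along the run proves (i). For (ii), apply this one-step inequality to $b-v$ with $\xi$ and $\xi'$ exchanged, and use $f(b-t)=\frac{3b}2-t-\frac{t^2}{2b}$. ∎

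A sum $X=\sum_t\xi_t$ of nonnegative adapted terms has *scale $b$* if $\mathbb E[\sum_{t'\ge t}\xi_{t'}\mid\mathcal F_t]\le b$ for all $t$. In particular, a sum bounded by $b$ has scale $b$. The next proof is Khasminskii's moment argument.

**Lemma 11.** *Suppose that, given the past, each $X_i$ has scale $b$ and mean $\mu_i$. With probability at least $1-2e^{-z}$, for all $n$,*
$$\tfrac12\sum_{i\le n}\mu_i-4bz\ \le\ \sum_{i\le n}X_i\ \le\ \tfrac32\sum_{i\le n}\mu_i+4bz.\tag{5}$$
*If the $X_i$ are i.i.d. with mean at most $\mu$, and $0<t\le2\mu$, then*
$$\mathbb P\Big(\Big|\tfrac1n\sum_{i\le n}X_i-\mathbb EX_1\Big|>t\Big)\le2e^{-nt^2/(8b\mu)}.\tag{6}$$

*Proof.* We have $X^j\le j!\sum_{t_1\le\dots\le t_j}\xi_{t_1}\cdots\xi_{t_j}$. Conditioning from the last index backwards gives $\mathbb EX^j\le j!\,b^{j-1}\mathbb EX$. Hence $\log\mathbb Ee^{\lambda X}\le(\lambda+2b\lambda^2)\mathbb EX$ for $|\lambda|\le1/(2b)$. Ville's inequality with $\lambda=\pm1/(4b)$ gives (5). Chernoff's bound with $\lambda=\pm t/(4b\mu)$ gives (6). ∎

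### A.2 Proof of Lemma 4

The first claim is immediate. For the second, let $H=\lceil C'RS^2A\log^2(2RSA)\rceil$ with $C'$ large, and let $\beta'=S\log(H+1)+\log(4N)$. The routine starts with empty statistics, and it restarts from scratch every $H$ steps.

It proceeds by attempts. At the start of an attempt, let $q$ be its empirical kernel and $\alpha=2\beta'/(\beta'+n)$. From $v=0$, iterate the monotone map
$$\mathcal T'v(s)=\mathbb 1[s\ne s_0]\ \mathrm{clip}_{[0,3R]}\min_a\{1-24R\alpha(s,a)+q_{s,a}v\}$$
until $v\le\mathcal T'v\le v+\frac12$. Take minimizing actions until $s_0$ is reached or the accumulated $\alpha$ reaches $1$. Since $\alpha\le2$, the attempt has $\sum\alpha\le3$.

Suppose that every $q_x$ is $\alpha(x)$-close. Apply Lemma 10(ii) to the optimal return policy, stopped when $v$ vanishes. The terms in $\alpha$ cancel, so $v\le2R$. The upper clipping is therefore inactive, and minimizing actions satisfy $v(s)\ge\frac12-24R\alpha+q_xv$ for $s\neq s_0$. By Lemma 10(i), the attempt has mean length at most $440R$.

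Each failed attempt raises $\sum_x\log(\beta'+n(x))$ by at least $1/(4\beta')$. So at most $1+4\beta'N\log(1+H)$ attempts begin within $H$ steps. For $C'$ large, those that begin with a close kernel have expected total length at most $H/4$.

By Lemma 9, closeness holds throughout with probability at least $3/4$. By Markov's inequality, $s_0$ is thus reached within $H$ steps with probability at least $1/2$. The expected remaining time is therefore always at most $3H$. ∎

### A.3 Proof of Theorem 5

**Construction.** The *default transition* leads to $s_0$ with probability $1/R$, and otherwise to a state $s_\circ$. One action $a_\circ$ has this transition in every state, and so does every pair not specified below. Hence $V^\star(s\to s_0)=R$ for all $s\ne s_0$.

Using the other $A-1$ actions, one can build a deterministic tree with $n$ leaves, all at depth $\lceil\log_{A-1}n\rceil$, and at most $3n$ nodes. Let $Q=2^r\ge2$ be the largest power of two not exceeding $\sqrt{S/12}$, and let $G'=\min(G,Q-1)$.

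- At $s_0$, each action $a\ne a_\circ$ leads to the root of a tree with probability $1/\omega$, and otherwise stays at $s_0$. This tree has $\lfloor S/6\rfloor$ leaves and depth $d_1$.
- An *arm* is a leaf of this tree together with an action $a\ne a_\circ$. There are at least $SA/11$ arms.
- Each arm leads to an *outcome* state $y\in\{0,1\}^r\cup\{*\}$. In the null model $\mathbb P_0$, each $y\ne*$ has probability $\varpi/Q$, where $\varpi=L/(2B)$.
- There are $G'$ *special* goal states. They are assigned distinct nonconstant parity functions $\chi_g:\{0,1\}^r\to\{\pm1\}$, and we put $\chi_g(*)=0$.
- Each outcome $y$ is the root of its own tree with $Q$ leaves and depth $d_2$. For each special $g$ with $\chi_g(y)\ge0$, one leaf of this tree is the state $g$.

This uses at most $S/2+3Q(Q+1)+Q+2\le S$ states, and we pad with unused ones. Let $\mathcal G$ be any set of $G$ states that contains the special goals. We have $d_1+d_2+1\le4\log_A(SA)\le L/4$.

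**Distances.** Fix a special goal $g$. Let $f$ be the smallest probability, over the arms, that $\chi_g(y)=-1$. From such an outcome, $g$ can be reached only through $s_0$. Solving $V=\omega+d_1+1+(1-f)d_2+f(R+V)$ gives
$$V^\star(s_0\to g)=d_2+\frac{\omega+d_1+1+fR}{1-f}.\tag{7}$$
Under $\mathbb P_0$ we have $f=f_0=L/(4B)$. Choose $\omega$ so that (7) then equals $L+2\epsilon$. Since $f_0\le1/4$ and $f_0R\le L/4$, this gives $\omega\ge L/4$. Under $\mathbb P_0$, no special goal may be returned.

Let $\zeta=32\epsilon/L\le1/2$. In the model $\mathbb P_{x,g}$, the outcome probabilities of arm $x$ are multiplied by $1+\zeta\chi_g(y)$, so that $f=f_0(1-\zeta)$ for goal $g$. The derivative of (7) in $f$ is at least $\omega+R\ge B/4$. The distance therefore drops by at least $f_0\zeta B/4=2\epsilon$, and $g$ must be returned.

**Each arm is pulled often.** Put
$$\kappa=\varpi\zeta^2=\frac{512\epsilon^2}{LB},\qquad \nu=\frac1\kappa\max\Big\{\log\Big(1+\frac{G'}{16}\Big),\ \frac12\log\frac1{4\delta}\Big\}.$$
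Since $G'\ge\sqrt G/14$ and $\delta\le1/8$, we have $\kappa\nu\ge\log(G/\delta)/C$.

Fix an arm $x$, with successive outcomes $Y_1,Y_2,\dots$ drawn in advance. Let $E$ be the event that the algorithm stops, returns no special goal, and has pulled $x$ at most $\nu$ times. With $\Gamma_g=\prod_{i\le\nu}(1+\zeta\chi_g(Y_i))$, correctness gives
$$\mathbb E_0[\Gamma_g\mathbb 1_E]=\mathbb P_{x,g}(E)\le\delta .$$

Suppose that the first term attains the maximum in $\nu$. Parities are orthogonal, so the $\Gamma_g$ are uncorrelated under $\mathbb P_0$. Their average has mean $1$ and variance at most $(e^{\kappa\nu}-1)/G'=1/16$. Hence $\mathbb P_0(E)\le\delta+1/4$.

Otherwise, we use $\mathbb E_0[1/(1+\zeta\chi_g(Y_1))]\le1+2\kappa$ and the Cauchy–Schwarz inequality:
$$\mathbb P_0(E)^2\le\mathbb E_0[\Gamma_g\mathbb 1_E]\,\mathbb E_0[1/\Gamma_g]\le\delta e^{2\kappa\nu}=\tfrac14 .$$
In both cases $\mathbb P_0(E)\le1/2$. So, with $\mathbb P_0$-probability at least $1/2-\delta\ge3/8$, arm $x$ is pulled more than $\nu$ times.

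**From pulls to steps.** The total number $P$ of pulls thus satisfies $\mathbb E_0P\ge\max\{2,\ 3\nu SA/88\}$. Each pull needs a move from $s_0$ to the root, which has probability at most $1/\omega$ at each step. Each pull after the first also needs a re-entry into $s_0$, which has probability at most $1/R$ at each step. Therefore
$$\mathbb E_0\tau\ge\max(\omega,R)(\mathbb E_0P-1)\ge\frac B{10}\,\mathbb E_0P,$$
which is the claimed bound. ∎

## B DETAILS OF COVERGOAL AND ANALYSIS

### B.1 Notation

Attach to each pair $x$ two independent i.i.d. sequences with law $p_x$. Transitions destined for $\mathcal D$ are read from the first, and those destined for $\mathcal D'$ from the second. All other transitions are drawn independently. This does not change the law of the interaction. The dataset $\mathcal D$ and the sets $\mathcal K_j$ are functions of the first sequences only.

Let $w_j$ be the value of $w$ at the end of level $j$, with $w_{-1}=1/\beta$. Write $m=m_k$ and $\phi=B/\Lambda$, so that
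$$m\ge M\phi,\qquad B\phi\le F\phi=\epsilon/c_1,\qquad \Lambda\ge c_1F .$$
A run is *$j$-confined* if $y_t\in\mathcal K_j$ for all $t<T$. It is *confined* if it is $k$-confined.

**Concentration events.** Put $z=\beta/100$, so that $e^{-z}\le\delta/\bar T^3$. We invoke Lemma 9 and inequality (5) with this $z$ at most $CN\log\bar T$ times. Let $\mathcal U$ be the event that all these invocations succeed. Then $\mathbb P(\mathcal U)\ge1-\delta/2$.

Our bounds on conditional means and scales require the kernels used so far to be close. In Phase II they also require the conclusions of Section B.2. These conditions depend only on the past. Each concentration inequality is therefore applied to the sequence that is set to zero from the first time they fail. The proofs show that they never fail on $\mathcal U$, and we work on this event.

### B.2 Proof of "key step ①"

During the first $\bar T$ steps, the kernel of Phase I is $2\beta w$-close by Lemma 9. Lemma 13 shows that the phase ends before that time. Since $m_j\ge32b_j\beta$, the error term of Lemma 10 satisfies $8b_j\cdot2\beta w\le u/2$ at level $j$. By monotonicity, $h\le\mathcal Th\le h+1/\Lambda$.

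**Lemma 12.** *Once level $j$ has ended, $s_0\in\mathcal K_j$, and every $j$-confined run satisfies*
$$m_j\,\mathbb E\sum w_j\le2b_j+8\,\mathbb ET/\Lambda.\tag{8}$$
*If the run starts at $s_0$, then*
$$m_j\,\mathbb E\sum w_j+b_j\,\mathbb P(y_T\in\mathcal K_{j-1}\setminus\mathcal K_j)\le8(1+\mathbb ET/\Lambda).\tag{9}$$

*Proof.* Take the last $h$ of the level. Since $h(s_0)\le1$, induction gives $s_0\in\mathcal K_j$. On $\mathcal K_j$ the upper clipping in (2) is inactive, so every action satisfies $h(s)\ge q_xh+u(x)-2/\Lambda$. Lemma 10(i) gives
$$\mathbb E\Big[\tfrac12\sum u+h(y_T)\Big]\le2h(y_0)+4\,\mathbb ET/\Lambda .$$
For (8), use $h<b_j/2$ on $\mathcal K_j$; a run that starts outside $\mathcal K_j$ is empty. For (9), use $h(s_0)\le1$ and $h\ge b_j/2$ on $\mathcal K_{j-1}\setminus\mathcal K_j$. ∎

**Lemma 13.** *Phase I takes at most $C\Lambda N(m+\beta\log\Lambda)<\bar T$ steps. From then on, the counts $n'$ of $\mathcal D'$ satisfy $1/(\beta+n')\le9w_k$.*

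*Proof.* **One episode.** An episode of level $j$ is $(j-1)$-confined, and its length $T$ is bounded because $u>0$. Put $U=\sum u$. By the stopping rule,
$$U\le b_j+m_j/\beta\le2m_j/\beta\qquad\text{and}\qquad h(y_T)\le U .$$
Along the episode, $h(y_t)\le q_{x_t}h+u(x_t)-1/\Lambda$. Since $h(s_0)>1$, Lemma 10(ii) gives
$$1+\mathbb ET/\Lambda\le5\,\mathbb EU.\tag{10}$$
Applied from an intermediate time, the same lemma shows that $T$ has scale $6\Lambda m_j/\beta$.

Put $Y=\sum w_{j-1}$. For $j\ge1$, inequalities (9) and (10) give $\mathbb EY\le80\,\mathbb EU/m_j$, and (8) shows that $Y$ has scale $100/\beta$. For $j=0$ we have $Y=T/\beta$, so both bounds hold with an extra factor $C\Lambda$.

**One level.** Consider any initial segment of the episodes of level $j$, indexed by $i$, and put $\theta=\sum_iU_i/(m_jN)$. Let $\Phi=\sum_x\log(\beta+n(x))$.

In one episode, the relative increments of the numbers $\beta+n(x)$ sum to $U/m_j\le1$. So $\Phi$ increases by at least $U/(2m_j)$. On the other hand, by Jensen's inequality, the total increase of $\Phi$ over the segment is at most $N\log(1+\sum_iY_i/N)$. Hence
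$$\theta\le2\log\Big(1+\frac1N\sum_iY_i\Big).$$

By (5), the conditional means of the $U_i$ sum to at most $Cm_jN(1+\theta)$. By (5) again, $\sum_iY_i\le CN(1+\theta)$ when $j\ge1$. Thus $\theta\le2\log(C(1+\theta))$, which forces $\theta\le C$. For $j=0$, the extra factor gives $\theta\le C\log\Lambda$. Each conditional mean of $U_i$ is at least $1/5$, so the level ends.

An episode, its replay and the two recoveries have total mean length at most $10\Lambda\,\mathbb EU$, and scale $C\Lambda m_j/\beta$. By (5), the level takes at most $C\Lambda m_jN(1+\theta)$ steps. Summing over $j$ gives the stated bound.

That bound is at most $C'e^{3\ell}\iota\log\bar T$, with $C'$ depending only on $c_1,c_2$. It is below $\bar T$ for $c_3$ large. The argument applies to all episodes begun before time $\bar T$, so that time is never reached in Phase I.

**Replay.** Fix $x$ and a threshold $D=2^i\beta\le\beta+\bar T$ with $i\ge0$. Consider the episodes that begin with $\beta+n(x)\le D$. In such an episode and in its replay, the numbers of visits to $x$ have the same conditional mean, and both are at most $2D/\beta$. Let $X$ and $X'$ be their totals. Two applications of (5) give $X'\ge X/3-D/9$.

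Take the largest such $D$ with $D\le1/w_k(x)$. Then $\beta+X\ge D$, so $\beta+n'(x)\ge2D/9\ge1/(9w_k(x))$. ∎

From now on, write $w=w_k$, $w'=1/(\beta+n')$ and $\alpha=mw$. By Lemmas 9 and 13, every kernel of Phase II is $18\beta w$-close, and hence $\alpha$-close.

**Lemma 14** (Coverage). *Every confined run satisfies*
$$\mathbb E\sum\alpha\le512+8\,\mathbb ET/\Lambda.\tag{11}$$
*If it starts at $s_0$, then*
$$\mathbb P(y_T\notin\mathcal K)+\mathbb E\sum\alpha\le C(\mathbb ET+R)/\Lambda.\tag{12}$$
*If moreover $\mathbb ET=O(B)$, the right-hand side of (12) is at most $C\phi$, and $\mathbb E\sum w\le C/M$.*

*Proof.* Inequality (11) is (8) with $j=k$. A confined run is $j$-confined for every $j$, and $\sum_j1/b_j\le1/64$. So for runs from $s_0$, (9) gives
$$\mathbb P(y_T\notin\mathcal K)\le\tfrac18(1+\mathbb ET/\Lambda),\qquad\mathbb E\sum\alpha\le8(1+\mathbb ET/\Lambda).\tag{13}$$
This proves (12) when $\mathbb ET+R\ge\Lambda$.

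Otherwise, extend the run into a cycle by following the true optimal policy back to $s_0$. Repeat this cycle $i=\lfloor\Lambda/(\mathbb ET+R)\rfloor$ times, stopping on leaving $\mathcal K$. The resulting run is confined and has mean length at most $\Lambda$.

By (13), it leaves $\mathcal K$ with probability at most $1/4$. Each cycle therefore begins with probability at least $3/4$. Using (13) once more, the original run satisfies
$$\tfrac34i\,\mathbb P(y_T\notin\mathcal K)\le\tfrac14\qquad\text{and}\qquad\tfrac34i\,\mathbb E\sum\alpha\le16 .$$
This gives (12). The last claim follows from $m\ge M\phi$. ∎

### B.3 Proof of "key step ②"

Fix a round and a target $g\in\mathcal G\cup\{s_0\}$. Write $\hat V=\hat V_g$. Let $W=W_g$ be defined like $\hat V_g$, but with $p$ in place of $q$ in (3). It depends on the data only through $\mathcal K$. Let $v=\mathbb E[T+\hat V(y_T)]$ be the mean cost of the $g$-run from $s_0$.

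**Lemma 15.**

*(a) The cost of the $g$-run has scale $CB$ from any start state, and $v\le2\hat V(s_0)+CB\phi$.*

*(b) If $\hat V(s_0)\le2L$, any confined run from $s_0$ ends in $\{\hat V=J\}$ with probability at most $C(\mathbb ET+R)/\Lambda$.*

*(c) In a round that is tested, $v\le3L$, and a trial has mean length at most $CB$ and scale $CF$. The policy of step 8 satisfies $V^{\hat\pi_g}(s_0\to g)\le v+\eta$.*

*(d) If $V^\star(s_0\to g)\le2L$, then $W(s_0)\le V^\star(s_0\to g)+\eta$.*

*Proof.* (a) Truncate the $g$-run at a fixed time. Lemma 10(i) gives
$$\mathbb E[T+\hat V(y_T)]\le2\hat V(y_0)+8J\,\mathbb E\sum\alpha .$$
By (11) and $64J/\Lambda\le1/2$, we get $\mathbb ET\le CB$ from every start state, uniformly in the truncation. So the truncation can be removed. From $s_0$, use (12) in place of (11).

(b) From a state $s$, follow the true optimal return policy until the first time $T'$ at which it is at $s_0$, at $g$, or outside $\mathcal K$. Before that time, $\hat V(y_t)\le1+q_{x_t}\hat V$. Lemma 10(ii) gives
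$$\hat V(s)\le2R+4L+2J\,\mathbb P_s(y_{T'}\notin\mathcal K)+8J\,\mathbb E_s\sum\alpha .$$
Since $2R+4L\le J/2$,
$$\mathbb 1[\hat V(s)=J]\le4\,\mathbb P_s(y_{T'}\notin\mathcal K)+16\,\mathbb E_s\sum\alpha .$$
Take $s=y_T$ and apply (12) to the concatenation of the two runs, which is confined.

(c) The bound $v\le3L$ follows from (a). The $g$-run followed by the $s_0$-run is confined and has mean length at most $CB$. By (b) with target $s_0$, recovery is needed with probability at most $C\phi$. This adds at most $C\phi F\le CB$ to the mean, and at most $F$ to the scale.

By (b) with target $g$, the $g$-run aborts with probability $\rho\le C\phi\le1/2$. Therefore
$$V^{\hat\pi_g}(s_0\to g)\le\frac{v+\rho F}{1-\rho}\le v+C\phi F\le v+\eta .$$

(d) Follow the optimal policy for $g$ until it reaches $g$ or leaves $\mathcal K$. Along this run, $W(y_t)\le1+p_{x_t}W$. So $W(s_0)\le V^\star(s_0\to g)+J\,\mathbb P(y_T\notin\mathcal K)$, and (12) concludes. ∎

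Let $d(x)$ be the expected number of visits to $x$ in the $g$-run from $s_0$. Let $d^\star_g(x)$ be the same quantity for the run defined by $W$ and $p$, whose mean length is at most $W(s_0)\le J$. Put
$$\Delta=\hat V-W,\qquad e(x)=|(q_x-p_x)W|,$$
and let $\Delta_+$ be the positive part of $\Delta$.

**Lemma 16.** *We have*
$$\Delta_+(s_0)\le2\langle d_g^\star,e\rangle+CB\phi,\tag{14}$$
$$v-\hat V(s_0)\le2\langle d,e\rangle+\tfrac12\Delta_+(s_0)+CB\phi,\tag{15}$$
$$\langle d^\star_g,\mathrm{Var}\,W\rangle\le2JW(s_0),\qquad\langle d,\mathrm{Var}\,W\rangle\le2Jv.\tag{16}$$

*Proof.* Along the run defined by $W$, we have $\Delta(y_t)\le q_{x_t}\hat V-p_{x_t}W$, so $\Delta_+(y_t)\le q_{x_t}\Delta_++e(x_t)$. At its end, $\Delta_+=0$. Lemma 10(ii) and (12) give (14).

For any run and any $f$, telescoping gives
$$\mathbb E\sum\mathrm{Var}f\le\mathbb Ef(y_T)^2+\mathbb E\sum_{t<T}\big[f(y_t)^2-(p_{x_t}f)^2\big].\tag{17}$$
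Along both runs, the gap $\psi(x_t)=1+p_{x_t}W-W(y_t)$ is nonnegative. So for $f=W$, each bracket in (17) is at most $2J$. Moreover $W(y_T)^2\le JW(y_T)$, and $W(y_T)\le\hat V(y_T)$ at the end of the $g$-run. This proves (16).

For (15), consider the $g$-run, and put $E_1=\langle d,e\rangle$ and $E_2=\mathbb E\sum|(q-p)\Delta|$. Telescoping $\hat V$ and $W$ gives
$$v-\hat V(s_0)=\mathbb E\sum(p-q)\hat V\le E_1+E_2,$$
$$\mathbb E\Big[\sum\psi+\Delta(y_T)\Big]=v-W(s_0)\le\Delta_+(s_0)+E_1+E_2 .$$
We also have $0\le\Delta(y_T)\le J$, $|\Delta|\le J$, and
$$\Delta(y_t)-p_{x_t}\Delta=\psi(x_t)+(q_{x_t}-p_{x_t})\hat V .$$
So (17) with $f=\Delta$ yields
$$\mathbb E\sum\mathrm{Var}\,\Delta\le2J\big(\Delta_+(s_0)+2E_1+2E_2\big).$$
Closeness with $\lambda=1/(8J)$ and (12) now give
$$E_2\le\tfrac14\big(\Delta_+(s_0)+2E_1+2E_2\big)+CB\phi .$$
Thus $E_2\le\frac12\Delta_+(s_0)+E_1+CB\phi$, and (15) follows. ∎

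### B.4 Proof of "key step ③"

Put $\gamma=\eta/(80LJ)$, so that $\iota/(\gamma M)\le C\eta/c_2$. Let $Y_1,Y_2,\dots$ be the second sequence attached to $x$, and define
$$Z_{x,g}=\sup_{n\ge0}\Big\{\gamma\Big|\sum_{i\le n}\big(W_g(Y_i)-p_xW_g\big)\Big|-n\gamma^2\,\mathrm{Var}_xW_g\Big\},\qquad Z_x=\max_{g\in\mathcal G}Z_{x,g}.$$
Condition on the first sequences, which fixes $W_g$, $d_g^\star$ and $w$. Since $\gamma\le1/J$, Ville's inequality gives $\mathbb P(Z_{x,g}>t)\le2e^{-t}$.

In every round,
$$e(x)\le\gamma\,\mathrm{Var}_xW_g+\frac2\gamma Z_{x,g}\,w'(x)+J\alpha(x).\tag{18}$$
Indeed, if $n'(x)\ge\beta$, then $1/n'(x)\le2w'(x)$ and the definition of $Z_{x,g}$ applies. Otherwise $\alpha(x)\ge2\beta w'(x)\ge1$, and $e(x)\le J$.

**Lemma 17.** *Outside an event of probability $\delta/5$,*
$$\sum_xd_g^\star(x)w(x)Z_{x,g}\le\frac{C\iota}M\quad\text{for all }g\in\mathcal G,\qquad\text{and}\qquad\sum_xZ_x^2\le CN\iota^2.$$

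*Proof.* The tail bound gives $\mathbb Ee^{Z_{x,g}/2}\le3$. By Jensen's inequality, the same holds for the average of the $Z_{x,g}$ with weights proportional to $d_g^\star w$. This average exceeds $2\log(30G/\delta)$ with probability at most $\delta/(10G)$. The total weight is at most $C/M$ by Lemma 14, which proves the first claim.

Next, $\mathbb P(Z_x>\iota+t)\le2\delta e^{-t}$, so $\mathbb E(Z_x-\iota)_+^2\le4\delta$. By Markov's inequality, $\sum_x(Z_x-\iota)_+^2\le40N$ outside an event of probability $\delta/10$. ∎

We assume these two bounds from now on. Call a tested round *misleading* if $\langle d,Zw'\rangle>\gamma\eta/4$, where $w'$ is taken at the start of the round.

**Lemma 18.**

*(a) In every round with $\min\{W_g(s_0),\hat V_g(s_0)\}\le2L$, we have $\hat V_g(s_0)\le W_g(s_0)+\eta$.*

*(b) In a tested round that is not misleading, $v\le\hat V_g(s_0)+2\eta$.*

*(c) Over all goals, at most $C_0N$ rounds are misleading, for an absolute integer $C_0$.*

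*Proof.* (a) If $W_g(s_0)>2L$, the claim is trivial. Otherwise, combine (14), (16), (18), Lemma 17 and $w'\le9w$:
$$\Delta_+(s_0)\le8\gamma JL+\frac{C\iota}{\gamma M}+CB\phi\le\frac\eta{10}+\frac{C\eta}{c_2}+\frac{C\eta}{c_1}\le\eta .$$

(b) By (15), (16), (18), part (a) and $v\le3L$,
$$v-\hat V_g(s_0)\le12\gamma JL+\frac4\gamma\langle d,Zw'\rangle+\frac\eta2+CB\phi\le2\eta .$$

(c) Index the tested rounds by $r$, and put $\bar n_r=1/w+M\sum_{r'<r}d_{r'}$. By (11) and Lemma 15(a), the number of visits to $x$ in a $g$-run has scale $C/(mw(x))$. Apply (5) to the $g$-runs of stage $0$. Since $z\le m$,
$$1/w'_r\ \ge\ \tfrac12M\sum_{r'<r}d_{r'}-C/w .$$
Together with $1/w_r'\ge1/(9w)$, this gives $w_r'\le C/\bar n_r$.

By Lemma 14, $\langle d_r,w\rangle\le C/M$, so $\bar n_{r+1}\le C\bar n_r$. Hence, for each pair,
$$\sum_rMd_r\,(w_r')^2\le C\sum_r\Big(\frac1{\bar n_r}-\frac1{\bar n_{r+1}}\Big)\le Cw .$$
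The Cauchy–Schwarz inequality and Lemma 17 now give
$$\sum_r\langle d_r,Zw_r'\rangle^2\le\sum_r\langle d_r,w\rangle\Big\langle d_r,\frac{Z^2(w_r')^2}w\Big\rangle\le\frac C{M^2}\sum_xZ_x^2\le CN(\gamma\eta)^2 .$$
Each misleading round contributes more than $(\gamma\eta)^2/16$ to the left-hand side. ∎

### B.5 Proof of "key step ④"

**Lemma 19.** *Outside a further event of probability $\delta/5$, Phase II ends after at most $CNM$ trials, and its output satisfies Definition 1.*

*Proof.* **Test errors.** Say that stage $i$ *errs* if $|\bar X_i-v|>2^{-i}\eta$. By (6) and Lemma 15, this has conditional probability at most $2\exp(-c_22^i\iota/C)$.

Let $K=2(C_0+2)N$. Let $\Xi$ be the sum of $8^i$ over all erring stages $i$ in the first $K$ tested rounds. For $c_2$ large, $\mathbb E\,\Xi\le K\delta/20$. So $\Xi\le K/2$ outside an event of probability $\delta/10$.

Moreover, $2^I\iota\ge\log(eN/G)\log(G/\delta)\ge\log(N/\delta)$. For $c_2$ large, outside another event of probability $\delta/10$, stage $I$ errs in none of these rounds.

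**Number of trials.** Among the first $K$ tested rounds, at most $G\le N$ are accepted, and at most $K/2$ contain an error. A round that is rejected without an error is rejected at stage $0$, and it is misleading by Lemma 18(b). There are at most $C_0N$ of those. These three counts add up to less than $K$, so Phase II ends after fewer than $K$ tested rounds.

A rejection at stage $i\ge1$ implies an error at stage $i-1$ or $i$. The total number of trials is therefore at most
$$2\cdot8^IMG+KM+16M\,\Xi\le CNM,$$
where we used $8^IG\le8G\log^3(eN/G)\le CN$.

**Correctness.** Let $g\in\mathcal G_L$. By Lemmas 15(d) and 18(a), $\hat V_g(s_0)\le L+2\eta$ in every round. So $g$ is never discarded, and $g\in\mathcal X$.

Now let $g\in\mathcal X$. In its accepting round, $\bar X_I\le\hat V_g(s_0)+6\eta$. Stage $I$ does not err, so $v\le\hat V_g(s_0)+7\eta$. By Lemma 15(c),
$$V^{\hat\pi_g}(s_0\to g)\le\hat V_g(s_0)+8\eta\le L+\epsilon .$$
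Hence $g\in\mathcal G_{L+\epsilon}$, and in particular $V^\star(s_0\to g)\le2L$. Lemmas 15(d) and 18(a) then give $\hat V_g(s_0)\le V^\star(s_0\to g)+2\eta$. So $\hat\pi_g$ is $\epsilon$-optimal. ∎

### B.6 Putting everything together

*Proof of Theorem 6.* The excluded events have total probability at most $\delta/2+\delta/5+\delta/5<\delta$. Outside them, the output is correct by Lemma 19.

By Lemma 15(c) and (5), the trials of Phase II take at most $CNMB+CF\beta$ steps. Since $m\le\max(m_0,2MB/\Lambda)$, Lemma 13 bounds Phase I by $CNMB+C\Lambda N\beta\log\Lambda$ steps.

It remains to substitute the parameters. We have $M=O(LB\iota/\epsilon^2)$ and $\log\Lambda=O(\ell)$. Also $\log\bar T=O(\ell+\log\iota)$ and $S\log\iota\le S\log S+\iota$, so $\beta=O(S\ell+\iota)$. Therefore
$$\tau=O\Big(\frac{LB^2N\iota}{\epsilon^2}+\frac{BFN}{\epsilon}\,\ell\,(S\ell+\iota)\Big),$$
which is (4). ∎

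Corollaries 7 and 8 follow by inserting the two values of $F$ from Lemma 4 and applying Theorem 5.
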